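# Near-Optimal Sketches for the Kendall Distance over Data Streams

Claude

*Autonomous unpublished manuscript*

## Abstract

We study one-scan estimation of the Kendall distance, the number of inversions between two rankings. The rankings order the same $n$ items without ties, and stream records carry exact ranks. For relative error, the best previous space bound we know of is $O(\sqrt n\log n)$, from 2002. We give a randomized linear sketch of $O(\epsilon^{-2}\log^3 n)$ bits with relative error $\epsilon$ and constant confidence. The two rankings may be sketched separately with a shared seed, in any order and with deletions.

If the two ranks of each item arrive together, $O(\epsilon^{-2}+\log n)$ bits suffice, and $O(\epsilon^{-4/5}\log n)$ bits suffice for additive error $\epsilon n^2$. If one ranking is the arrival order, relative error $\epsilon$ takes only $O(\epsilon^{-2/3}\log n\,\log(\epsilon^{-1}\log n))$ bits. Lower bounds show that each of these exponents of $1/\epsilon$ is optimal until the space reaches $n$.

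## 1 Introduction

The Kendall distance between two rankings is the number of pairs of items that they order differently. It is a standard measure of sortedness, the objective in rank aggregation [15], and, after rescaling, Kendall's rank correlation coefficient. Ajtai, Jayram, Kumar and Sivakumar [1] began its study over data streams.

When one ranking is the arrival order, the task is to count the inversions of a sequence. For a permutation and a fixed precision, [1] gives a deterministic algorithm with $O(\log n\log\log n)$ space. Gupta and Zane [20] handled general lists by estimating the rank of each new element with relative error $\epsilon$. This started the study of relative error order sketches. Zhang, Lin, Xu, Korn and Wang [26] reduced the size of such a sketch to $O(\epsilon^{-2}\log \epsilon^2 n)$ elements by multi-layer sampling. Later sketches [8, 14, 19] come close to the lower bound of $\Omega(\epsilon^{-1}\log\epsilon n)$ elements [9].

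Zhang et al. end by pointing to two further topics, counting inversions and distributed streams. This paper combines them: the rankings to be compared are streamed at different sites, and neither is the arrival order. Order sketches do not apply to this problem. For two permutations, [1] gives a randomized algorithm with $O(\sqrt n\log n)$ space at fixed precision, and an $\Omega(n)$ bound for deterministic algorithms. We know of no later improvement. Polylogarithmic space was known to give a factor of about 2, through Spearman's footrule [13, 16].

Our contributions, all for rankings without ties that are given by exact ranks, are as follows.

1. We develop a multi-layer linear sketch of $O(\epsilon^{-2}\log^3 n)$ bits per ranking. Two sketches built *separately* with the same seed give the Kendall distance with relative error $\epsilon$ (Theorem 3).
2. For *paired* streams, where the two ranks of an item arrive together, we reduce the space to $O(\epsilon^{-2}+\log n)$ bits (Theorem 4). Additive error $\epsilon n^2$, which is what the correlation coefficient requires, takes $O(\epsilon^{-4/5}\log n)$ bits (Theorem 5).
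3. For a *sequential* stream, that is, one permutation read in order, we reduce the dependence on $\epsilon$ to $\epsilon^{-2/3}$, up to a logarithm (Theorem 6). Neither an order sketch nor a deterministic algorithm can attain this exponent.
4. We prove that all these exponents are optimal (Theorem 7).

**Table 1. Space in bits at confidence 2/3.** The lower bounds assume small enough $\epsilon$ and large enough $n$, and each power of $1/\epsilon$ in them is capped at $n$.

| Stream | Error | Upper bound | Lower bound |
|---|---|---|---|
| separate | relative or additive | $O(\epsilon^{-2}\log^3 n)$ | $\Omega(\epsilon^{-2})$ |
| paired | relative | $O(\epsilon^{-2}+\log n)$ | $\Omega(\epsilon^{-2}+\log n)$ |
| paired | additive | $O(\epsilon^{-4/5}\log n)$ | $\Omega(\epsilon^{-4/5})$ |
| sequential | relative or additive | $O(\epsilon^{-2/3}\log n\,\log(\epsilon^{-1}\log n))$ | $\Omega(\epsilon^{-2/3})$ |

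Section 2 defines the problem and collects the tools we use. Section 3 develops the sketch for separate streams. Section 4 reduces the space for paired and sequential streams. Section 5 proves the lower bounds, and Section 6 lists the remaining questions.

## 2 Background Information

We state the problem, review the results used as black boxes, and then prove an identity on which two of our algorithms rest. Logarithms are to base 2, and $[n]=\{0,\dots,n-1\}$.

**Table 2. Math Notation**

| Notation | Definition |
|---|---|
| $\sigma,\tau$ | the two rankings |
| $n$ ($N$) | number of items (least power of two that is at least $n$) |
| $x_p,\ y_p$ | positions of item $p$ in $\sigma$ and $\tau$ |
| $d_p$ | displacement $\lvert x_p-y_p\rvert$ |
| $K$ | Kendall distance |
| $D$ | footrule distance $\sum_p d_p$ |
| $C$ | number of crossings (Section 2.3) |
| $\epsilon$ ($1-\delta$) | precision (confidence), with $\epsilon,\delta\le 1/2$ |

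### 2.1 Problem Statement

There are $n\ge2$ items, with identifiers of $O(\log n)$ bits. A *ranking* is a bijection from the items to $[n]$. Two items are *discordant* if $\sigma$ and $\tau$ order them differently, and $K$ is the number of unordered discordant pairs.

We consider three kinds of stream, each a special case of the one before.

**Separate.** The records $(p,\sigma(p))$ and $(p,\tau(p))$ arrive in any order, each labelled with its ranking.

**Paired.** The records $(\sigma(p),\tau(p))$ arrive in any order.

**Sequential.** The paired records arrive in increasing order of $\sigma(p)$. The stream is then a permutation $\pi(0),\dots,\pi(n-1)$, and $K$ is its number of inversions.

**Example 1.** *Let $\sigma$ list four items as $a,b,c,d$. If $\tau$ lists them as $c,d,a,b$, then $K=4$. If $\tau$ lists them as $d,c,b,a$, then $K=6$. In both cases $D=8$.*

**Problem Description.** After one scan, return $\hat K$ with *relative error*, $|\hat K-K|\le\epsilon K$, or with *additive error*, $|\hat K-K|\le\epsilon n^2$. The first guarantee implies the second. The algorithm knows $n$, and the stream is fixed independently of the algorithm's random choices. Stored random bits count as space. The confidence is $2/3$ unless stated otherwise. We optimize space only.

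### 2.2 Related Work

The Kendall distance is the Hamming distance between the vectors of pairwise comparisons. A ranking held in memory can therefore be sketched by standard methods [4, 10]. However, each comparison depends on two records, so this does not give a sublinear-space streaming algorithm. We use the following known results instead.

**Footrule sketch.** Let a record $(p,r)$ add 1 to the coordinates $(p,0),\dots,(p,r-1)$ of a vector. Then $D$ is the squared Euclidean distance between the vectors of $\sigma$ and $\tau$. Hence a linear sketch of $O(\epsilon^{-2}\log n)$ bits, including its seed, gives $\hat D$ with $|\hat D-D|\le\epsilon D/4$ with probability at least $19/20$ [2, 16].

**Sparse recovery.** Index the coordinates of a vector $z$ by distinct nonzero elements $u$ of a prime field. The $2S$ power sums $\sum_u z_uu^r$, for $0\le r<2S$, are linear in $z$. They determine $z$ among all vectors with at most $S$ nonzero coordinates, because any $2S$ columns of this Vandermonde matrix are independent.

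**Distinct elements.** The number of distinct elements in a stream over a universe of size $U$ can be estimated with relative error $\epsilon$ and confidence $1-\delta$ in $O(\epsilon^{-2}\log\frac1\delta+\log U)$ bits [3, 23].

**Communication bounds.** We use three lower bounds.

- *Gap-Hamming* [5]. Alice and Bob hold $m$-bit strings whose Hamming distance is at most $m/2-\sqrt m$ or at least $m/2+\sqrt m$. Deciding which, with probability $2/3$, takes $\Omega(m)$ bits in any number of rounds.
- *Equality* [24]. Testing two $m$-bit strings for equality takes $\Omega(m)$ bits deterministically, and $\Omega(\log m)$ bits with private coins and error $1/3$.
- *Index* [24]. Alice holds $m$ bits and sends one message. If Bob can recover any one requested bit with probability $0.6$, the message has $\Omega(m)$ bits, even with public coins.

### 2.3 Preliminaries

With each ordered pair of items $(p,q)$, including $p=q$, associate the truth values of three comparisons:
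$$x_p<x_q,\qquad y_p<x_q,\qquad y_p<y_q. \tag{1}$$
Let $A$ be the set of pairs for which the first and the middle values differ. Let $B$ be the set for which the middle and the last differ. A pair in $A\cap B$ is a *crossing*, and $C=|A\cap B|$.

**Theorem 1.** *We have $K=D-C$, $\ |A\cup B|=D+K$, and $K\le D\le 2K$.*

The inequalities are due to Diaconis and Graham [13]. Identities linking inversions, displacement and crossings are known in enumerative combinatorics (see [7, 11]). We include a proof of the form we need.

*Proof.* Write $l_p=\min(x_p,y_p)$ and $r_p=\max(x_p,y_p)$. Then
$$(p,q)\in A\iff l_p<x_q\le r_p,\qquad (p,q)\in B\iff l_q\le y_p<r_q. \tag{2}$$
Each ranking uses every position once, so $|A|=|B|=D$.

A pair lies in exactly one of $A$ and $B$ precisely when the first and last values in (1) differ. There are $2K$ such ordered pairs. Hence $2K=2D-2C$ and $|A\cup B|=2D-C=D+K$.

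Finally, $d_p$ is at most the number of items discordant with $p$, so $D\le2K$. □

It therefore suffices to estimate $D$ and $C$, each within $\epsilon D/4$.

## 3 Multi-Layer Randomization

This section treats separate streams. The difficulty is that a site sees only one position of an item, so it cannot tell which items have moved. We round positions at several resolutions. An item whose two rounded positions agree then cancels when the sketches are subtracted.

Geometrically varying sampling rates also underlie the order sketch of [26], but our layers follow displacement rather than rank. Randomly shifted grids are standard for geometric streams [21]. Estimating differences between consecutive resolutions is the principle of multilevel Monte Carlo [18].

### 3.1 The Randomization

Let $H=1+\log N$ and choose $s$ uniformly from $[N]$. In this section the positions are $x_p=\sigma(p)+s$ and $y_p=\tau(p)+s$. They lie in $[2^H]$, and the shift changes none of $K$, $D$ and $C$.

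The *level-$i$ cell* of a position $x$ is $x^{(i)}=\lfloor x/2^i\rfloor$. The *height* $h_p$ of an item is the least $i$ with $x_p^{(i)}=y_p^{(i)}$. We have $h_p\le H$, $\ 2^{h_p}>d_p$, and
$$\Pr(h_p>i)\le d_p/2^i\qquad(0\le i<H). \tag{3}$$

Let $\chi_i(p,q)$ be 1 if $(p,q)$ is a crossing when each position in (1) is replaced by its level-$i$ cell, and 0 otherwise. Put $g_i=\chi_i-\chi_{i+1}$. Since $\chi_0$ is the true indicator and $\chi_H=0$,
$$C=\sum_{i<H}\ \sum_{p,q}g_i(p,q). \tag{4}$$

**Lemma 1.** *Suppose that $g_i(p,q)\ne0$. Then:*

*(a) $h_p>i$ and $h_q>i$;*

*(b) one of the pairs $(x_p,x_q)$, $(y_p,x_q)$, $(y_p,y_q)$ lies within one level-$(i+1)$ cell;*

*(c) all four positions lie within one cell of level $\max(h_p,h_q)$.*

*Proof.* If $h_p\le i$, the first and middle comparisons agree at levels $i$ and $i+1$. If $h_q\le i$, the middle and last ones do. In both cases $\chi_i=\chi_{i+1}=0$, which proves (a).

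Positions in different level-$(i+1)$ cells compare in the same way at levels $i$ and $i+1$. This proves (b).

Part (c) follows from (b), because $\max(h_p,h_q)\ge i+1$. □

For $0\le i<j\le H$, *layer* $(i,j)$ is responsible for the set
$$\mathcal P_{ij}=\{(p,q):\ g_i(p,q)\ne0,\ \max(h_p,h_q)=j\}.$$
By Lemma 1(b), an item is the first member of at most $3\cdot2^{i+1}$ of these pairs, and the second member of at most as many. Thus
$$\text{each item belongs to at most }12\cdot2^i\text{ pairs of }\mathcal P_{ij}. \tag{5}$$

Let $k=\Theta(\epsilon^{-2})$ be a power of two. Let $\theta_t=2^{\lfloor t/8\rfloor}$, so that $\sum_{t\ge1}1/\theta_t=15$. A *guess* for $D$ is a power of two $G$ with $1\le G\le3n^2$. For each guess and each layer, write $\theta=\theta_{j-i}$ and set
$$\rho=\min\Big(1,\frac{k2^i}{G\theta}\Big),\qquad \beta=\max\Big(\rho,\frac1{2^i\theta^2}\Big),\qquad \alpha=\frac\rho\beta .$$

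The layer *selects* each level-$j$ cell with probability $\alpha$, and each item identifier with probability $\beta$. Selecting whole cells makes the two items of a pair survive together often enough.

All these probabilities are powers of two and are at least $n^{-O(1)}$. So one 6-wise independent hash function with an $O(\log n)$-bit seed makes all selections, for all guesses and layers. The hash function, the shift $s$ and the seed of the footrule sketch are independent, and all sites share them.

**Algorithm 1: Sketching one ranking**

**Input:** the records of $\sigma$, in any order.
**Output:** the footrule sketch and, for each guess $G$, the $2S$ power sums of a vector $z^G_\sigma$, where $S=1200kH$.
**Description:** For each record $(p,r)$, let $x=r+s$.

1. Update the footrule sketch.
2. For each guess $G$ and each layer $(i,j)$ that selects both $p$ and $x^{(j)}$, add 1 to the coordinate $(i,j,p,x^{(i)})$ of $z^G_\sigma$ by updating its power sums.

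A deletion makes the same updates with the opposite sign. All counters are kept modulo a sufficiently large prime of $O(\log n)$ bits.

Consider the difference $z^G=z^G_\sigma-z^G_\tau$. Call $p$ *visible* in layer $(i,j)$ if $z^G$ has both a $+1$ and a $-1$ among its coordinates $(i,j,p,\cdot)$. For a visible item we learn the distinct cells $x_p^{(i)}$ and $y_p^{(i)}$, and hence $h_p$. For visible $p$ and $q$ we can therefore compute $g_i(p,q)$ and test membership in $\mathcal P_{ij}$.

For $e=(p,q)$, let $|e|\in\{1,2\}$ be the number of distinct items in $e$.

**Algorithm 2: Distance query**

**Input:** the sketches of $\sigma$ and $\tau$.
**Output:** an estimate of $K$.
**Step 1:** Compute $\hat D$. If it is 0, return 0. Otherwise let $G$ be the least guess with $G\ge\hat D$.
**Step 2:** Subtract the power sums for $G$ and recover $z^G$. If either step is impossible, report failure.
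**Step 3:** Return $\hat D-\hat C$, where
$$\hat C=\sum_{i<j}\ \sum_{\substack{e\in\mathcal P_{ij}\\ \text{items of }e\text{ visible}}}\frac{g_i(e)}{\alpha\beta^{|e|}}$$
and $\alpha,\beta$ are the rates of layer $(i,j)$.

### 3.2 Quality of the Randomization

Here we fix a guess $G$ and define $\hat C$ from the true vector $z^G$.

**Theorem 2.** $E(\hat C-C)^2=O(GD/k)$.

The proof uses the fact that many items can pass one boundary only if most of them move far.

**Lemma 2.** *Let $X$ be a set of items of height $j\ge1$ whose positions lie in the same level-$j$ cell. Then at least half of them have $d_p>|X|/4$.*

*Proof.* Each item of $X$ has one position in each half of the cell. If $d_p\le\lambda$, then $x_p$ is one of the $2\lfloor\lambda\rfloor$ positions nearest the middle. The positions $x_p$ are distinct, so at most $2\lambda$ items have $d_p\le\lambda$. Take $\lambda=|X|/4$. □

*Proof of Theorem 2.* First fix the shift $s$. For $e\in\mathcal P_{ij}$, let $Z_e$ be $1/(\alpha\beta^{|e|})$ if the items of $e$ are visible in layer $(i,j)$, and 0 otherwise.

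By Lemma 1(a) and (c), the items of $e$ are visible exactly when they and their common level-$j$ cell are selected. Hence $EZ_e=1$, and $E\hat C=C$ by (4).

Any two of these variables depend on at most six selections. They are independent if they belong to different layers. They are also independent if they belong to different cells of one layer, since such pairs share no item. If $e$ and $f$ belong to the same cell of the same layer and share $r$ items, then
$$\operatorname{Cov}(Z_e,Z_f)=\alpha^{-1}\beta^{-r}-1\ge0 .$$

A layer with $\rho=1$ has no variance. For any other layer, let $n_c$ be the number of items of height $j$ in the level-$j$ cell $c$. There are three cases.

- **$r=2$.** Each $e$ has at most 2 such $f$. The covariance is at most $1/(\rho\beta)\le2^i\theta^2/\rho$.
- **$r=1$.** By (5), each $e$ has at most $24\cdot2^i$ such $f$. The covariance is at most $1/\rho$.
- **$r=0$.** Every pair contains an item of height $j$, so by (5) the cell $c$ holds at most $12\cdot2^in_c$ pairs. The covariance is $\beta/\rho-1$. It vanishes if $\beta=\rho$, and is otherwise at most $1/(2^i\theta^2\rho)$.

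Since $|g_i|\le1$ and $2^i/\rho=G\theta/k$, adding the three cases over all layers gives
$$\operatorname{Var}(\hat C\mid s)\le\frac Gk\sum_{i<j}\Big(26\,\theta_{j-i}^3\,|\mathcal P_{ij}|+\frac{144}{\theta_{j-i}}\sum_{c\text{ of level }j}n_c^2\Big). \tag{6}$$

We start with the second term. By Lemma 2, $n_c^2$ is at most 8 times the total displacement of the items counted by $n_c$. Over all levels, each item is counted by at most one cell. So the second term sums to at most $144\cdot15\cdot8D$.

For the first term, fix $i$. For a level-$(i+1)$ cell $c$ and $t\ge1$, let $X_{c,t}$ be the set of items of height $i+t$ that have a position in $c$. Lemma 2 applies to this set, and $|X_{c,t}|/4\le2^i$. Therefore
$$|X_{c,t}|^2\le8\sum_{p\in X_{c,t}}\min(d_p,2^i).$$
Each item belongs to at most two of these sets. By Lemma 1(a), (b) and the Cauchy–Schwarz inequality,
$$\begin{aligned}
\sum_{j>i}\theta_{j-i}^3|\mathcal P_{ij}|
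&\le\sum_c\Big(\sum_{t\ge1}\theta_t^3|X_{c,t}|\Big)^2
\le15\sum_c\sum_{t\ge1}\theta_t^7|X_{c,t}|^2\\
&\le240\sum_{p:\,h_p>i}2^{7(h_p-i)/8}\min(d_p,2^i).
\end{aligned}$$

Now sum over $i$ and average over $s$. Items with $d_p=0$ contribute nothing. For $d_p\ge1$, summing geometric series and using (3) gives
$$\sum_{i\ge0}2^{-7i/8}\min(d_p,2^i)=O(d_p^{1/8}),\qquad
E\,2^{7h_p/8}\le\sum_{j:\,2^j>d_p}2^{7j/8}\frac{d_p}{2^{j-1}}=O(d_p^{7/8}).$$
So item $p$ contributes $O(d_p)$ in expectation, and the sum in (6) has expectation $O(D)$. The theorem follows because $E(\hat C\mid s)=C$ for every $s$. □

### 3.3 Precision and Space Complexity

**Theorem 3.** *There is a linear sketch of $O(\epsilon^{-2}\log^3n\,\log\frac1\delta)$ bits with the following property. For any two rankings of the same $n$ items, their sketches under a shared random seed give $K$ with relative error $\epsilon$ and confidence $1-\delta$. The records may be inserted and deleted in any order and divided among any number of sites, provided that the net records form the two rankings.*

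*Proof.* Algorithm 1 keeps $O(\log n)$ guesses, each with $2S=O(\epsilon^{-2}\log n)$ counters of $O(\log n)$ bits. The counters are linear in the records, so the sketches of different sites can be added.

With probability at least $19/20$ we have $|\hat D-D|\le\epsilon D/4$. Condition on such a value of $\hat D$; this does not affect the shift or the selections. If $D=0$, the answer is exact. Otherwise $D\ge2$, and the chosen guess satisfies $D/2\le G\le3D$.

We next bound the number of nonzero coordinates of $z^G$. In layer $(i,j)$, an item with $h_p\le i$ has the same level-$i$ cell and the same level-$j$ cell in both rankings, so it cancels. Any other item gives at most two nonzero coordinates, each with probability $\rho$. By (3), the expected number is at most
$$\sum_{i<j}\sum_p2\cdot\frac{k2^i}{G\theta_{j-i}}\cdot\frac{d_p}{2^i}\le\frac{30kHD}G\le60kH=\frac S{20}.$$
Recovery therefore succeeds with probability at least $19/20$.

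By Theorem 2 and Chebyshev's inequality, a large enough constant in $k$ gives $|\hat C-C|\le\epsilon D/4$ with probability at least $19/20$. When all three events occur, Theorem 1 bounds the error by $\epsilon D/2\le\epsilon K$. The median of $O(\log\frac1\delta)$ independent copies has confidence $1-\delta$. □

**Remark 1.** *The sketch of a ranking does not depend on the ranking it will be compared with. Taking $\delta=1/(3m^2)$ gives all pairwise distances among $m$ rankings from one scan of each.*

## 4 Space Reduction Algorithms

The two more restricted kinds of stream allow smaller sketches. In this section the positions are not shifted.

### 4.1 Paired Streams with Relative Error

**Theorem 4.** *On a paired stream, $K$ can be estimated with relative error $\epsilon$ and confidence $1-\delta$ in $O(\epsilon^{-2}\log\frac1\delta+\log n)$ bits.*

*Proof.* Name the ordered pair $(p,q)$ by the point $(y_p,x_q)\in[n]^2$. This naming is a bijection.

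When a record $(x,y)$ arrives, let $l=\min(x,y)$ and $r=\max(x,y)$. Add $r-l$ to an exact counter for $D$. Feed the points
$$(y,u)\ \text{ for }l<u\le r,\qquad (v,x)\ \text{ for }l\le v<r$$
to a distinct elements sketch with precision $\epsilon/3$.

By (2), the points of the first kind make up $A$, and those of the second kind make up $B$. By Theorem 1, the number of distinct points is $D+K\le3K$. Subtracting $D$ from its estimate gives $K$ within $\epsilon K$. □

### 4.2 Paired Streams with Additive Error

We use counting samples [17]. A *sampled counter* of rate $\rho$ begins dormant, with value 0, and takes no space. An increment wakes a dormant counter with probability $\rho$ and sets its value to $1/\rho$. Each increment after that adds 1.

Every increment adds 1 in conditional expectation. After $u$ increments, the value therefore has mean $u$ and variance
$$\sum_{r<u}(1-\rho)^r(1/\rho-1)\le\min(u/\rho,\ 1/\rho^2). \tag{7}$$

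**Theorem 5.** *On a paired stream, $K$ can be estimated with additive error $\epsilon n^2$ and confidence $2/3$ in $O(\epsilon^{-4/5}\log n)$ bits.*

*Proof.* View the records as points in $[N]^2$. For $0\le i,j<\log N$, a dyadic rectangle has *shape* $(i,j)$ if its sides are $N/2^i$ and $N/2^j$. Let $u_R$ and $v_R$ count the points in the upper left and lower right quadrants of a rectangle $R$.

On each axis, two points lie in different halves of exactly one dyadic interval. Hence $K=\sum_Ru_Rv_R$.

Let $\ell$ be the least integer with $2^{-5\ell}\le c\epsilon$, where $c$ is a small constant. Ignore the shapes with $\max(i,j)>5\ell$. They count only pairs within distance $n2^{-5\ell}$ on some axis, and there are at most $2n^22^{-5\ell}$ such pairs.

For every other shape, put
$$t=\max(i,j)-2\ell\le3\ell,\qquad k_t=2^{4\ell-|t|/8}.$$

If $2^{i+j}\le k_t$, keep all its counts exactly. This includes every shape with $t\le0$. For a given $t$ there are at most two shapes for each value of $i+j$, so the exact shapes have at most $4k_t$ rectangles in all.

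Each remaining shape has $t\ge1$ and $2\ell-9t/8<\min(i,j)\le2\ell+t$. There are at most $6t$ such shapes for each $t$. Estimate their counts by independent sampled counters, whose rate $\rho$ is $\min(1,k_t/n)$ rounded up to a power of two. Each such shape wakes at most $2k_t$ counters in expectation.

The expected number of stored counters is thus $O(\sum_t(|t|+1)k_t)=O(2^{4\ell})=O(\epsilon^{-4/5})$. Each takes $O(\log n)$ bits, including its label. We abort if the number exceeds ten times this bound, which has probability at most $1/10$.

Return $\sum_R\hat u_R\hat v_R$, which is unbiased for the shapes that we keep. By (7), a sampled rectangle has variance at most $(u_R^2+v_R^2)/\rho^2+u_R/\rho^3$, and it has none if $\rho=1$.

Within one shape, $\sum_R(u_R+v_R)\le n$. No two points share a coordinate, so also $u_R,v_R\le n2^{-2\ell-t}$. Using $t\le3\ell$, the variance of one shape is at most
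$$\frac{n^42^{-2\ell-t}}{k_t^2}+\frac{n^4}{k_t^3}
=n^4\big(2^{-10\ell-3t/4}+2^{-12\ell+3t/8}\big)\le2n^42^{-10\ell-t/4}.$$
The total variance is $O(n^42^{-10\ell})=O(c^2\epsilon^2n^4)$. For small enough $c$, Chebyshev's inequality completes the proof. □

### 4.3 Key Observations for Sequential Streams

For the analysis, extend $\pi$ to $[N]$ by fixed points. They create no inversions, and the algorithm does not need to process them.

Let $P$ be a dyadic interval of values, of length $2w\ge2$. Call the values in its two halves *low* and *high*. Let $K_P$ count the pairs in which a high value of $P$ arrives before a low one. Then $K=\sum_PK_P$.

Let $k$ now be the least power of two with $k\ge11\epsilon^{-2/3}$. The *window* of $P$ is the time interval $[\min P-kw,\ \max P+kw]$. A value of $P$ is *early*, *timely* or *late* according to whether it arrives before, during or after this window. Early and late values are *outer*. The added fixed points are always timely.

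An outer value has one of four *types*: early or late, and low or high. We call three ordered pairs of types *marked*:

(early low, early high), (late low, late high), (early high, late low).

Let $M_P$ be the number of pairs counted by $K_P$ in which both values are timely. Let $R_P$ be the number of pairs of outer values of $P$ whose types, in order of arrival, are marked. Let $E_h,E_l$ be the numbers of early high and early low values of $P$. Define $T_h,T_l$ in the same way for late values.

**Lemma 3.** *We have $K_P=M_P+w(E_h+T_l)-R_P$. Moreover, if $F_P$ is the number of outer values of $P$, then $\sum_PF_P^2\le8K/k$.*

*Proof.* Let $K^E$ and $K^T$ be the contributions to $K_P$ from two early values and from two late values. There are exactly $w$ low and $w$ high values, so
$$K_P=K^E+M_P+K^T+E_h(w-E_l)+(w-E_h-T_h)T_l .$$
By the definition of the marked pairs,
$$R_P=(E_hE_l-K^E)+(T_hT_l-K^T)+E_hT_l .$$
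Adding these two equations gives the identity.

If $\pi(t)$ is outer in its interval of length $2w$, then $kw<|\pi(t)-t|$. Also $F_P^2\le2wF_P$. With $w$ ranging over powers of two, we get
$$\sum_PF_P^2\le\sum_t\ \sum_{w<|\pi(t)-t|/k}2w\le\frac{4D}k\le\frac{8K}k .\qquad\square$$

The first term of the identity needs only the windows that are currently open. The second is a running sum. The third is small in total, so a rough estimate of it suffices.

### 4.4 The Algorithm for Sequential Streams

We estimate $R=\sum_PR_P$ by signed hashing, as in [2, 6]. Let $\eta$ map the dyadic intervals uniformly and pairwise independently to $[k]$. Independently, let $\xi$ give them 4-wise independent uniform signs.

Each open window has a floating-point counter [12, 25]. Let $b=\lceil\log(40/\epsilon^2)\rceil$. To increment a counter of value $V$, let $\Delta$ be the largest power of two that is at most $\max(1,2^{-b}V)$, and add $\Delta$ with probability $1/\Delta$.

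The value is always a multiple of $\Delta$, so it is stored as $b+1$ bits and an exponent. An increment has conditional mean 1 and conditional variance $\Delta-1\le2^{-b}V$. After $m$ increments, the counter therefore has mean $m$ and variance at most $2^{-b}m^2$.

**Algorithm 3: Counting inversions**

**Input:** $\pi(0),\dots,\pi(n-1)$.
**Output:** $\hat M+L-\hat R$.
**Description:** The sums $\hat M,L,\hat R$ and a $k\times4$ table $Q$ start at zero. A floating-point counter $V_P$, initially zero, exists while the window of $P$ is open. When $\pi(t)$ arrives, do the following for each dyadic interval $P$ containing it, where $|P|=2w$.

1. If it is timely and high, increment $V_P$. If it is timely and low, add $V_P$ to $\hat M$.
2. If it is early high or late low, add $w$ to $L$.
3. If it is outer, of type $u$, add $\xi(P)\,Q[\eta(P),u']$ to $\hat R$ for each marked pair $(u',u)$. Then add $\xi(P)$ to $Q[\eta(P),u]$.

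**Theorem 6.** *Algorithm 3 estimates the number of inversions of a permutation of $[n]$ with relative error $\epsilon$ and confidence $2/3$, in $O(\epsilon^{-2/3}\log n\,\log(\epsilon^{-1}\log n))$ bits.*

*Proof.* Let $M=\sum_PM_P\le K$. By Lemma 3, $K=M+L-R$, and $L$ is computed exactly.

Each term added to $\hat M$ is unbiased, with standard deviation at most $2^{-b/2}$ times its mean. Standard deviation is subadditive, so that of $\hat M$ is at most $2^{-b/2}K$. Hence $|\hat M-M|\le\epsilon K/2$ with probability at least $9/10$.

Marked pairs from a single interval contribute exactly $R$ to $\hat R$. Thus
$$\hat R-R=\sum_{\{P,P'\},\ P\ne P'}\mathbf 1[\eta(P)=\eta(P')]\,\xi(P)\,\xi(P')\,R_{PP'},$$
where the numbers $0\le R_{PP'}\le F_PF_{P'}$ depend only on the stream. The terms have mean zero and are uncorrelated. By Lemma 3,
$$E(\hat R-R)^2\le\frac1{2k}\Big(\sum_PF_P^2\Big)^2\le\frac{32K^2}{k^3}.$$
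Hence $|\hat R-R|\le\epsilon K/2$ with probability at least $9/10$.

At any time, at most $k+1$ intervals of each length have open windows. They are consecutive, so their counters fit in a circular array without labels.

There are fewer than $2n$ intervals, and each counter has final mean at most $n$. With probability at least $9/10$, no counter exceeds $20n^2$; we abort otherwise. So each of the $O(k\log n)$ live counters takes $O(b+\log\log n)$ bits. The table, the sums and the seeds take $O(k\log n)$ bits. The total failure probability is at most $3/10$. □

## 5 Lower Bounds

**Theorem 7.** *Let $\epsilon$ be below, and $n$ above, suitable absolute constants. A one-scan algorithm with confidence $2/3$ needs the following space, in bits.*

*(i) Paired streams, relative error: $\Omega(\min(n,\epsilon^{-2})+\log n)$.*

*(ii) Sequential streams, additive error: $\Omega(\min(n,\epsilon^{-2/3}))$. A deterministic algorithm needs $\Omega(\min(n,\epsilon^{-1}))$.*

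*(iii) Separate streams, additive error: $\Omega(\min(n,\epsilon^{-2}))$.*

*(iv) Paired streams, additive error: $\Omega(\min(n,\epsilon^{-4/5}))$.*

*Proof.* Alice and Bob generate parts of a stream and pass the algorithm's memory between them.

Each construction has $n_0\le n$ items. To reach $n$ items, replace each item by $\lambda=\lfloor n/n_0\rfloor$ consecutive copies, ordered alike in both rankings, and append fixed points. This preserves the kind of stream and multiplies $K$ by $\lambda^2$. Relative error is unchanged. Since $n\le2\lambda n_0$, additive error $\epsilon n^2$ gives the original distance within $4\epsilon n_0^2$.

In (i)–(iii), Alice holds $a\in\{0,1\}^m$, Bob holds $b\in\{0,1\}^m$, and $h$ is their Hamming distance. For $g\in[m]$, form $\pi_g$ from the list $(0,1,2,3)$ by swapping 0 with 2 if $a_g=1$, and 1 with 3 if $b_g=1$. Alice knows $\pi_g(0)$ and $\pi_g(2)$, and Bob knows the other two entries. Checking the four cases shows that $\pi_g$ has $2a_g+2b_g+(a_g\oplus b_g)$ inversions.

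**(i)** Use the records $(4g+r,\ 4g+\pi_g(r))$ for $g\in[m]$ and $r\in[4]$. Then
$$K=2|a|+2|b|+h\le4m,$$
where $|a|$ and $|b|$ are the Hamming weights. Alice also sends $|a|$, in $O(\log m)$ bits, and Bob learns $h$ within $4\epsilon m$. This error is below $\sqrt m$ for a suitable $m=\Theta(\min(n,\epsilon^{-2}))$. The Gap-Hamming bound gives $\Omega(m)$.

For the second term, take $m=\lfloor n/4\rfloor$. Restrict $a$ and $b$ to a code with $2^{\Omega(m)}$ words of equal weight and minimum distance at least $m/4$. Such a code is obtained from a greedy code by keeping its most common weight. For $\epsilon<1/32$, the memory alone lets Bob decide whether $a=b$. The private-coin Equality bound gives $\Omega(\log n)$.

**(ii)** Let the value at time $rm+g$ be $4g+\pi_g(r)$. Alice and Bob alternate in generating the four quarters of this stream.

For $g<g'$, an entry of group $g'$ precedes an entry of group $g$ exactly when it lies in an earlier quarter. This gives six inversions for each pair of groups, so
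$$K=6\binom m2+2|a|+2|b|+h .$$
Given $|a|$, Bob learns $h$ within $64\epsilon m^2$. This is below $\sqrt m$ for a suitable $m=\Theta(\min(n,\epsilon^{-2/3}))$, which solves Gap-Hamming. It is below $m/8$ for a suitable $m=\Theta(\min(n,\epsilon^{-1}))$, so a deterministic algorithm solves Equality on the code above.

**(iii)** The items are the pairs $(g,r)$ with $g\in[m]$ and $r\in\{0,1\}$. Set
$$\sigma(g,r)=g+m(r\oplus a_g),\qquad\tau(g,r)=g+m(r\oplus b_g).$$
The two items of group $g$ are discordant exactly when $a_g\ne b_g$. Between two groups there are no discordant pairs if $a$ and $b$ agree on both groups, and exactly two otherwise. Hence
$$K=h+2\binom m2-2\binom{m-h}2=m^2-(m-h)^2 .$$
The values of $K$ in the two cases of Gap-Hamming differ by at least $2m^{3/2}$. The error $16\epsilon m^2$ is below $m^{3/2}$ for a suitable $m=\Theta(\min(n,\epsilon^{-2}))$.

**(iv)** Suppose first that Alice holds a matrix $Y\in\{\pm1\}^{M\times M}$ and Bob holds a permutation $\phi$ of $[M]$. Let $n_0=3M^2$. Cut each axis into $M$ strips, and cut each strip into three runs of $M$ positions.

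For each $(u,v)$, Alice creates two points. Their $x$-coordinates are the $v$th positions of the first and last runs of $x$-strip $u$. Their $y$-coordinates are the $u$th positions of the first and last runs of $y$-strip $v$. She makes the two points concordant if $Y_{uv}=1$, and discordant otherwise.

For each $u$, Bob creates $M$ points by matching the middle run of $x$-strip $u$, in increasing order, with the middle run of $y$-strip $\phi(u)$. Every position on each axis is now used once.

Consider a point of Bob in the cell $(u,\phi(u))$. It is discordant with $1-Y_{u\phi(u)}$ of Alice's points in that cell. It is discordant with exactly one of her two points in each other cell that shares a strip with it. Its relation to all remaining points of Alice does not depend on $Y$. Therefore
$$K=K_A-M\sum_uY_{u\phi(u)}+(\text{a function of }\phi),$$
where $K_A$ counts the discordant pairs among Alice's points. Alice sends the memory and $K_A$, the latter in $O(\log M)$ bits. Bob then learns $\sum_uY_{u\phi(u)}$ within $36\epsilon M^3$.

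Next let $M=2m$. Suppose that Alice holds vectors $a^0,\dots,a^{m-1}\in\{\pm1\}^m$, and Bob holds an index $\ell$ and a vector $b\in\{\pm1\}^m$. For all $g,\ell'\in[m]$, Alice sets the $2\times2$ block $(g,\ g+\ell'\bmod m)$ of $Y$ to
$$a^{\ell'}_g\begin{pmatrix}1&-1\\-1&1\end{pmatrix}.$$
Bob's permutation takes the diagonal of block $(g,\ g+\ell\bmod m)$ if $b_g=1$, and its antidiagonal otherwise. The sum above is then $2\langle a^\ell,b\rangle$. So Bob learns $\langle a^\ell,b\rangle$ within $144\epsilon m^3$. This is at most $\sqrt m$ for a suitable $m=\Theta(\min(\sqrt n,\epsilon^{-2/5}))$.

Finally we apply the encoding of Jayram, Kumar and Sivakumar [22]. Let $m'$ be the largest odd integer that is at most $m/400$. Alice's Index input consists of strings $z^0,\dots,z^{m-1}\in\{\pm1\}^{m'}$, and Bob wants $z^\ell_i$. Using independent uniform public vectors $r_g\in\{\pm1\}^{m'}$, they set
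$$a^{\ell'}_g=\operatorname{sign}\langle z^{\ell'},r_g\rangle,\qquad b_g=r_g(i).$$
The $m$ products $a^\ell_gb_g$ are independent. Each has mean $\gamma z^\ell_i$, where
$$\gamma=2^{-(m'-1)}\binom{m'-1}{(m'-1)/2}\ge\frac1{2\sqrt{m'}} .$$
Thus $z^\ell_i\langle a^\ell,b\rangle$ has mean at least $10\sqrt m$ and variance at most $m$. The sign of Bob's estimate equals $z^\ell_i$ with probability at least $2/3-1/81>0.6$. The Index bound gives $\Omega(mm')=\Omega(m^2)$ bits. □

**Remark 2.** *Exact ranks cannot be replaced by arbitrary scores in Theorems 3 and 4. Give Alice the score pairs $(4g,\ 4g+2a_g)$ and Bob the pairs $(4g+1,\ 4g+3-2b_g)$, for bits $a_g,b_g$. Then $K=\sum_ga_gb_g$. Taking $b$ to be a unit vector shows, by the Index bound, that even testing whether $K=0$ needs $\Omega(n)$ bits.*

## 6 Conclusions

Two rankings without ties, given by exact ranks, can be compared in Kendall distance with relative error $\epsilon$ from separately built linear sketches of size $\epsilon^{-2}\,\mathrm{polylog}\,n$. Since storing the whole input takes $O(n\log n)$ bits, our bounds determine the randomized space for all three kinds of stream and both kinds of error, up to factors polylogarithmic in $n$. For relative error on paired streams, with small enough $\epsilon$ and $\epsilon^{-2}\le n$, the bound is tight up to a constant factor.

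The remaining logarithmic factors are open, in particular the $\log^3n$ in Theorem 3. We have also not treated rankings with ties or top-$k$ lists over different sets of items.
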